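# FINITE-TIME STATIONARITY OF ITERATED MODIFIED HISTOGRAMS WITH A MODERATE NUMBER OF CELLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified histogram with $m$ cells, built on $n$ observations, can be fed back as its own reference density. When $m$ divides $n$, Berlinet and Biau proved that this iteration stops, subject for $m\ge3$ to a hypothesis on the long-run behavior of the trajectory, and they conjectured that the hypothesis holds widely. We remove it whenever $n\ge m^2\ln n$, for every sample without ties and every reference density with a strictly increasing distribution function, and we bound the number of iterations explicitly. If the logarithm of the ratio of the true density to the reference density is piecewise continuous and bounded on the support of the former, then for each $\gamma\in\,]0,1[$, with probability $1-O(n^{-2})$, the iteration stops within $O((n/m)\ln^4 n)$ steps for all divisors $m\le n^{1-\gamma}$. Finally, for every $m\le n$ and every sample without ties, the cell counts deviate from $n/m$ by at most two on long-run average.

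**Keywords.** Modified histogram, dynamical system, stationary density, spacings, Lyapunov function.

**Mathematics Subject Classification.** 62G07, 62G30.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent real random variables with density $f$, and let the error of an estimate $f_n$ be measured by the *information divergence*

$$D(f,f_n)=\int_{\mathbb R} f\ln\frac{f}{f_n}\,\mathrm d\lambda ,$$

where $\lambda$ is the Lebesgue measure. For an ordinary histogram, a single empty cell of positive probability makes this error infinite. Barron [1] proposed the following remedy.

- Choose a reference density $g$ and an integer $m$ with $2\le m\le n$.
- Cut the line into $m$ intervals, or *cells*, of mass $1/m$ under $g$, and let $N_j$ be the number of observations in the $j$th cell.
- On the $j$th cell, set
$$f_n=\frac{N_j+1}{n/m+1}\,g. \tag{1}$$

Consistency of this *modified histogram* in information divergence is due to Barron, Györfi, and van der Meulen [2]. The choice of $m$ was studied by Berlinet and Brunel [5], and the joint choice of $g$ and of the partition by Berlinet, Biau, and Rouvière [4].

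Berlinet and Biau [3] suggested using $f_n$ as a new reference density and repeating the construction on the same sample. Selection among the resulting estimates is treated by Rouvière [9]. The main theorem of [3] says that, when $m$ divides $n$, the sequence of estimates is almost surely constant after finitely many steps. For $m\ge3$ it requires a condition, called (H), on all late terms of that same sequence. Berlinet and Biau conjectured that (H) holds for a large class of reference densities, whatever the sample. We know of no earlier result that dispenses with (H) for $m\ge 3$, or that bounds the number of steps.

In the present paper the conjecture is proved when $n\ge m^2\ln n$, for all samples without ties and all the reference densities admitted in their theorem. This range contains, for large $n$, the order $m\asymp n^{1/3}$ recommended in [3]. Under a regularity assumption on $f/g$, we reach $m\le n^{1-\gamma}$ with high probability. We do not decide whether the iteration always stops for every divisor $m$ of $n$.

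Section 2 describes the dynamical system. The results are stated in Section 3, and their proofs occupy Sections 4 to 6.

## 2 The iterated modified histogram

Throughout, as in Section 3 of [3], the distribution function $G$ of $g$ is strictly increasing on $\mathbb R$. The sample being fixed, write $Bg$ for the estimate (1) and $G_p$ for the distribution function of $B^pg$. Put

$$t=\frac nm,\qquad T=t+1 .$$

The cells at time $p$ are the intervals $]q_{j-1}^p,q_j^p]$, where $q_i^p=G_p^{-1}(i/m)$, $q_0^p=-\infty$ and $q_m^p=\infty$. We denote by

- $C_i^p$ the number of observations not exceeding $q_i^p$;
- $N_j^p=C_j^p-C_{j-1}^p$ the number of observations in the $j$th cell;
- $e_i^p=C_i^p-it$ the *excess* at index $i$, so that $e_0^p=e_m^p=0$.

On the $j$th cell, $B^{p+1}g=\alpha_j^p\,B^pg$ with

$$\alpha_j^p=\frac{N_j^p+1}{T}=1+\frac{e_j^p-e_{j-1}^p}{T}\ \ge\ \frac1T . \tag{2}$$

In particular, every $G_p$ is strictly increasing.

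The coordinate $Z_p=mT\,G_p$ is often convenient. In this coordinate the cells have endpoints $0,T,\ldots,mT$, and $Z_{p+1}=\phi_p\circ Z_p$. Here $\phi_p$ is continuous, is affine with slope $\alpha_j^p$ on the $j$th cell, and satisfies

$$\phi_p(jT)=C_j^p+j=jT+e_j^p. \tag{3}$$

We call the index $i$ *settled* at time $p$ if $e_i^p=0$. When $m$ divides $n$ and $0<i<m$, this means that $q_i^p\in[X_{(it)},X_{(it+1)}[$, where $X_{(1)}\le\dots\le X_{(n)}$ are the order statistics. The next fact is contained in [3].

**Proposition 1** *If $i$ is settled at time $p$, then $q_i^{p'}=q_i^p$ and $i$ is settled at time $p'$ for all $p'\ge p$. Moreover, $B^{p+1}g=B^pg$ if and only if all indices are settled at time $p$.*

**Proof.** If $e_i^p=0$, then $\phi_p(iT)=iT$ by (3), so that $q_i^{p+1}=q_i^p$ and $e_i^{p+1}=0$. The second assertion follows from (2). ∎

The trajectory $\{B^pg\}_{p\ge0}$ is *stationary* if

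$$\tau=\inf\{p\ge0: B^{p+1}g=B^pg\}$$

is finite. This requires that $m$ divide $n$, and it is ruled out by a tie $X_{(it)}=X_{(it+1)}$.

Our main tools are the *spacings*

$$\delta_k^p=G_p(X_{(k+1)})-G_p(X_{(k)}),\qquad 1\le k\le n-1 ,$$

which lie in $]0,1[$ when the observations are distinct. We write $\delta_k$ for $\delta_k^0$.

## 3 Stationarity results

Condition (H) of [3] asks that $q_i^p>X_{(it-1)}$ for $i=2,\ldots,m-1$ and all large $p$. We replace it by an inequality between $m$ and $n$. Set

$$L=1+\ln T,\qquad w=\frac TL .$$

**Theorem 1** *Assume that $m$ divides $n$, that $m\le w$, and that the observations are distinct. Then the trajectory $\{B^pg\}_{p\ge0}$ is stationary, and*

$$\tau\le\Big(1-\frac{7m}{8w}\Big)^{-1}\left(T\sum_{i=1}^{m-1}\ln\frac1{\delta_{it}}+L\sum_{k=1}^{n-1}\ln\frac1{\delta_k}\right). \tag{4}$$

*From time $\tau$ on, each quantile $q_i^p$ $(1\le i\le m-1)$ is constant and belongs to $[X_{(it)},X_{(it+1)}[$. In particular, (H) holds.*

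The statement is deterministic, and the bound (4), whose first factor is at most 8, can be computed before iterating. The condition $m\le w$ is met by the pairs $(n,m)=(100,5)$, $(60,4)$ and $(100,4)$ used in Figures 2 to 4 of [3].

**Corollary 1** *If $m$ divides $n$ and $n\ge m^2\ln n$, the conclusions of Theorem 1 hold for every sample without ties, hence almost surely for every density $f$.*

**Proof.** The hypothesis reads $t\ge m\ln(mt)$. If $m=2$, it forces $t\ge5$, whence $w\ge2$. If $m\ge3$, it forces $t\ge11$, whence $mt\ge eT$ and $T\ge mL$. ∎

The next proposition shows that the coefficient of $\ln(1/\delta_t)$ in (4) is optimal up to the first factor, which tends to one as $m/w\to0$.

**Proposition 2** *Assume that $m$ divides $n$ and $t\ge2$. For every $g$ and all small $\delta>0$, there is a sample with $\delta_t=\delta$, whose other spacings are bounded below by a positive constant independent of $\delta$, and for which*

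$$\tau\ge T\ln\frac{2}{m(2T+1)\delta}.$$

For larger $m$ we use the randomness of the sample, under the following assumption.

**Assumption (A)** *The density $f$ vanishes almost everywhere outside finitely many disjoint open intervals, bounded or not. On each of them, $f$ and $g$ are positive and $\ln(f/g)$ is continuous, with finite limits at both ends.*

For example, (A) holds when $g$ is Gaussian or Cauchy and $f$ is supported by finitely many compact intervals, on each of which it is piecewise continuous and bounded away from zero.

**Theorem 2** *Assume (A) and let $0<\gamma<1$. There is a constant $c=c(f,g,\gamma)$ such that, with probability at least $1-cn^{-2}$,*

$$\tau\le c\,\frac nm\,\ln^4n$$

*simultaneously for all divisors $m$ of $n$ with $2\le m\le n^{1-\gamma}$. Almost surely, all these trajectories are therefore stationary once $n$ is large enough.*

Our last result needs neither divisibility nor a restriction on the size of $m$. Let

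$$d_p=\frac1m\sum_{j=1}^m\Big|N_j^p-\frac nm\Big| .$$

**Theorem 3** *Let $2\le m\le n$ and assume that the observations are distinct. For every $P\ge1$,*

$$\frac1P\sum_{p=0}^{P-1}d_p\le1+\left(1+\frac{2T}{mP}\sum_{k=1}^{n-1}\ln\frac1{\delta_k}\right)^{1/2}.$$

*In particular, the upper limit of the left-hand side as $P\to\infty$ is at most $2$.*

We borrow from [3] the observation that the mass of a fixed interval cannot keep growing geometrically. There, (H) supplies an interval whose mass never decreases. Here individual spacings may shrink, and we follow a weighted sum of their logarithms. The unweighted sum is, up to its two end terms, the estimation criterion of Cheng and Amin [6] and Ranneby [8]. We show that an extra weight $w$ on the spacings $\delta_t^p,\delta_{2t}^p,\ldots$ yields a strict Lyapunov function when $m\le w$.

## 4 Proof of Theorem 1

We begin with two general lemmas. The superscript $p$ is dropped when only one step is under consideration, and $\ln^+=\max(\ln,0)$.

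**Lemma 1** *Assume that the observations are distinct, with $m$ not necessarily dividing $n$. For $1\le k\le n-1$,*

$$\ln\frac{\delta_k^{p+1}}{\delta_k^p}\ \ge\sum_{j:\,\alpha_j>1}\mathbf 1_{\{C_{j-1}<k<C_j\}}\ln\alpha_j+\sum_{j:\,\alpha_j<1}\mathbf 1_{\{C_{j-1}\le k\le C_j\}}\ln\alpha_j .$$

**Proof.** The ratio $\delta_k^{p+1}/\delta_k^p$ is a weighted mean of the coefficients $\alpha_j$ of the cells that meet $]X_{(k)},X_{(k+1)}[$. Each such cell satisfies $C_{j-1}\le k\le C_j$. If both inequalities are strict for some $j$, no other cell is involved and the lemma holds with equality. Otherwise the first sum vanishes, and the second is at most the logarithm of the smallest coefficient involved. ∎

**Lemma 2** *Let $T\ge6$. For every $\alpha\ge1/T$,*

$$\Phi(\alpha):=(T\alpha+w)\ln\alpha-2\ln^+\alpha-(T+w-1)(\alpha-1)\ \ge\ -\frac7{8T}.$$

**Proof.** Since $T\ge6$, we have $w\ge2$, $L\ge e$ and $1-1/L>4/7$. Note also that $\Phi(1)=0$. We distinguish three ranges.

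- *First range: $\alpha\ge1$.* With $A=T-w+2$,
$$\Phi'(\alpha)=T\ln\alpha-(w-2)(1-1/\alpha)-1\ge A\ln\alpha-1 .$$
The integral of the right-hand side from $1$ to $\alpha$ is smallest at $\alpha=e^{1/A}$. Hence
$$\Phi(\alpha)\ge1-A(e^{1/A}-1)=-\sum_{k\ge2}\frac{A^{1-k}}{k!}\ge-\frac1{2(A-1)} .$$
This is enough, because $A-1\ge T(1-1/L)\ge4T/7$.

- *Second range: $1/L\le\alpha\le1$.* With $v=1/\alpha\in[1,L]$, we have $1-\Phi'(\alpha)=T[\ln v-(v-1)/L]$. Let
$$\chi(v)=\ln v-\frac{v-1}L-\frac47\Big(1-\frac1v\Big).$$
The function $v^2\chi'(v)=v-v^2/L-4/7$ is concave and is positive at $v=1$. Thus $\chi$ attains its minimum over $[1,L]$ at an endpoint. Now $\chi(1)=0$, while $\chi(L)=\ln L-\frac{11}7(1-1/L)$ is positive at $L=e$ and increases with $L\ge e$. So $\chi\ge0$, that is, $-\Phi'(\alpha)\ge\frac47T(1-\alpha)-1$. Integration gives
$$\Phi(\alpha)\ge\frac27T(1-\alpha)^2-(1-\alpha)\ge-\frac7{8T}.$$

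- *Third range: $1/T\le\alpha\le1/L$.* Here $\Phi''(\alpha)=T/\alpha-w/\alpha^2\le0$, so only the endpoint $1/T$ remains to be checked. We find
$$\Phi(1/T)=\frac{2T-L^2-L-1}{L}+\frac1T .$$
The numerator $2T-L^2-L-1$ is positive at $T=6$. Its derivative in $T$ is $2-(2L+1)/T$, which is positive for $T\ge6$. Hence $\Phi(1/T)>0$. ∎

In the rest of this section, $m$ divides $n$ and the observations are distinct. A *block* at time $p$ is a pair $a<b$ of settled indices with no settled index between them, and its *length* is $b-a$. The $k$th spacing receives the weight

$$\omega_k=\begin{cases}1+w&\text{if } t \text{ divides } k,\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 3** *Let $T\ge6$ and let $(a,b)$ be a block at time $p$, of length at least $2$. Then*

$$\sum_{at<k<bt}\omega_k\ln\frac{\delta_k^{p+1}}{\delta_k^p}\ \ge\ \frac1T\Big(w-\frac78(b-a)\Big).$$

**Proof.** Apply Lemma 1 to each term. As $C_a=at$ and $C_b=bt$, only the cells $j=a+1,\ldots,b$ occur. Let $W_j$ be the total weight that multiplies $\ln\alpha_j$.

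- If $\alpha_j>1$, there are $N_j-1\ge t$ consecutive integers strictly between $C_{j-1}$ and $C_j$. They all lie in $]at,bt[$, and at least one is a multiple of $t$. Thus $W_j\ge N_j-1+w=T\alpha_j+w-2$.
- If $\alpha_j<1$, the interval $[C_{j-1},C_j]$ contains $N_j+1\le t$ integers, of which at most one is a multiple of $t$. Thus $W_j\le T\alpha_j+w$.

For one cell the second bound can be improved. Let $s$ be the smallest index in $]a,b]$ with $e_s\le0$. Then $e_{s-1}\ge0$, so

$$(s-1)t\le C_{s-1}\le C_s\le st .$$

No index strictly between $a$ and $b$ is settled. The first inequality is therefore strict unless $s-1=a$, and the last is strict unless $s=b$. Since $b-a\ge2$, at least one of them is strict, so $N_s\le t-1$ and $\ln\alpha_s\le\ln(1-1/T)\le-1/T$. Moreover, $[C_{s-1},C_s]$ contains no multiple of $t$ that lies in $]at,bt[$. Hence $W_s\le T\alpha_s$.

The sum in the lemma is consequently at least

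$$\sum_{j=a+1}^b\big[(T\alpha_j+w)\ln\alpha_j-2\ln^+\alpha_j\big]-w\ln\alpha_s\ \ge\ \sum_{j=a+1}^b\Phi(\alpha_j)+\frac wT ,$$

where we used $\sum_{j=a+1}^b(\alpha_j-1)=(e_b-e_a)/T=0$. Lemma 2 completes the proof. ∎

The next lemma is a local form of Theorem 1. It places no restriction on the total number of cells.

**Lemma 4** *Let $a<b$ be settled at time $p_0$, with $2\le b-a\le w$. Then all indices between $a$ and $b$ are settled after at most*

$$\Big(1-\frac{7(b-a)}{8w}\Big)^{-1}\left(T\sum_{a<i<b}\ln\frac1{\delta_{it}^{p_0}}+L\sum_{at<k<bt}\ln\frac1{\delta_k^{p_0}}\right)$$

*further iterations.*

**Proof.** As $T$ is an integer, $w\ge2$ implies $T\ge6$. For $p\ge p_0$, let $\mathcal K_p$ consist of the integers in $]at,bt[$ other than the integers $it$ with $i$ settled at time $p$. Define

$$V_p=\sum_{k\in\mathcal K_p}\omega_k\ln\delta_k^p\ \le\ 0 .$$

By Proposition 1, $\mathcal K_{p+1}\subset\mathcal K_p$. All the logarithms being negative,

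$$V_{p+1}-V_p\ge\sum_{k\in\mathcal K_p}\omega_k\ln\frac{\delta_k^{p+1}}{\delta_k^p}.$$

The right-hand side splits over the blocks at time $p$ that lie between $a$ and $b$. A block of length one has coefficient $1$ and contributes zero. By Lemma 3, any longer block contributes at least

$$\kappa=\frac1T\Big(w-\frac78(b-a)\Big)>0 .$$

Thus $V_{p+1}\ge V_p+\kappa$ as long as some index between $a$ and $b$ is unsettled. This can happen at most $-V_{p_0}/\kappa$ times. Since $T/w=L$, that number does not exceed the stated bound. ∎

Theorem 1 follows from Lemma 4 with $a=0$, $b=m$ and $p_0=0$, together with Proposition 1. ∎

## 5 Proof of Theorem 2

We show that after $O(\ln n)$ iterations all blocks have length $O(\ln n)$, and then apply Lemma 4. Constants depend only on $f$, $g$ and $\gamma$. By enlarging $c$, we may assume that $n$ exceeds any threshold of the same kind. Note that $n^\gamma\le T\le n$. Fix

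$$p_1=\lceil1/\gamma\rceil+1,\qquad \varepsilon=10^{-4}\,2^{-p_1},\qquad K=\lceil c_1\ln n\rceil ,$$

where $c_1$ is provided by Lemma 5.

Let $F$ be the distribution function of $f$ and $F^{-1}$ its quantile function. Let $E_0,E_1,\ldots$ be independent standard exponential variables, and put $S_k=E_0+\dots+E_{k-1}$ and $\sigma=S_{n+1}$. The vector $(S_k/\sigma)_{1\le k\le n}$ has the law of the uniform order statistics (see Pyke [7]). We may therefore take $X_{(k)}=F^{-1}(S_k/\sigma)$.

Call $i\in\{1,\ldots,m-1\}$ *favorable* if $E_{it}\ge2$ and, for all integers $1\le r<t/2$,

$$E_{it+1}+\dots+E_{it+r}\ge\frac{2r}3,\qquad E_{it-1}+\dots+E_{it-r}\ge\frac{2r}3 .$$

**Lemma 5** *If $c_1$ is large enough, the following properties hold with probability $1-O(n^{-2})$.*

(i) *Every interval of length $l$ in $[0,\sigma]$ contains between $(1-\varepsilon)l-K$ and $(1+\varepsilon)l+K$ of the points $S_1,\ldots,S_n$. In particular, $n/2\le\sigma\le2n$.*

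(ii) *For every divisor $m$ under consideration, any $K$ consecutive indices in $\{1,\ldots,m-1\}$ include a favorable one.*

(iii) *$E_k\ge n^{-3}$ for $0\le k\le n$.*

**Proof.** The $S_k$ form a Poisson process of unit rate. For a Poisson variable $Y$ with mean $l$, Bernstein's inequality gives $\mathbf P(|Y-l|>\varepsilon l+x)\le2e^{-\varepsilon x/3}$. Apply this with $x=K/2$ to the $O(n^2)$ subintervals of $[0,2n]$ with integer endpoints. Outside an event of probability $O(n^{-2})$, all their counts lie within the corresponding bounds. This forces $\sigma\le2n$, and (i) follows by rounding endpoints.

A random walk with positive drift stays nonnegative forever with positive probability. So each index is favorable with probability at least some absolute constant $\pi_0>0$. For fixed $m$, these events involve disjoint sets of the $E_k$ and are independent. Hence (ii) fails with probability at most $n^2(1-\pi_0)^K$. Finally, (iii) fails with probability at most $(n+1)n^{-3}$. ∎

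From now on (i), (ii) and (iii) are in force, and the argument is deterministic. Until the last step we also suppose that $m>\ln n$.

Define the increasing functions

$$\Psi_p(v)=Z_p\big(F^{-1}(v/\sigma)\big),\qquad 0<v<\sigma .$$

Then $\Psi_{p+1}=\phi_p\circ\Psi_p$, and $\Psi_p(S_k)$ is the position of $X_{(k)}$ in the coordinate $Z_p$.

The map $\sigma F$ sends the intervals of Assumption (A), say $R$ in number, onto $R$ open intervals that cover $]0,\sigma[$ up to their endpoints. Let $\Lambda_0=\,]v_-,v_+[$ be one of them. On $\Lambda_0$,

$$\Psi_0'(v)=\frac{mT}{\sigma}\,\rho(v/\sigma),\qquad \rho=\frac gf\circ F^{-1}.$$

By (A), $\ln\rho$ is bounded and uniformly continuous on each of the $R$ pieces. Since $n\le mT\le2n$, there is a constant $c_0\ge2$ with $1/c_0\le\Psi_0'\le c_0$. Every $\Psi_p$ is continuous and piecewise $C^1$ on $\Lambda_0$. Set

$$\Lambda_p=\,]v_-+pc_0T,\ v_+-pc_0T[\,,$$

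$$\eta_p=\operatorname*{ess\,sup}_{\Lambda_p}|\ln\Psi_p'|,\qquad M_p=\max\{|e_j^p|:\ jT\in\Psi_p(\Lambda_p)\},$$

with the value $0$ for a supremum over an empty set.

If $p=0$ or $\eta_p\le1/10$, then $1/c_0\le\Psi_p'\le c_0$ on $\Lambda_p$. Consequently,

$$\text{for } v\in\Lambda_{p+1},\text{ the closure of the cell containing }\Psi_p(v)\text{ lies in }\Psi_p(\Lambda_p). \tag{5}$$

**Lemma 6** *We have $\eta_1\le4\varepsilon$. If $p\ge1$ and $\eta_p\le1/10$, then*

$$\eta_{p+1}\le2\eta_p+3\varepsilon, \tag{6}$$

$$\eta_{p+1}\le\eta_p+4M_p/T\quad\text{provided that } M_p\le T/4, \tag{7}$$

$$M_{p+1}\le 2M_p/T+3(\eta_p+3\varepsilon)\min(M_p,T)+K. \tag{8}$$

**Proof.** Consider a cell as in (5), with count $N$ and coefficient $\alpha$. Its preimage under $\Psi_p$ is an interval of length $l\in[T/c_0,c_0T]$, on which $\Psi_p'$ has mean $T/l$. By (i), $|N+1-l|\le2\varepsilon l$, so $|\ln((N+1)/l)|\le3\varepsilon$. On this interval,

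$$\ln\Psi_{p+1}'=\ln\frac{\Psi_p'}{T/l}+\ln\frac{N+1}l .$$

For $p=0$, the first term is at most $\varepsilon$ in absolute value by uniform continuity, because $l/\sigma\le4c_0/m\le4c_0/\ln n$. For $p\ge1$, it is at most $2\eta_p$ in absolute value. This proves the bound on $\eta_1$ and (6).

For $p\ge1$, writing $\alpha=\frac{N+1}{l}\cdot\frac lT$ also gives

$$|\ln\alpha|\le\eta_p+3\varepsilon . \tag{9}$$

By (2) and (5), $|\alpha-1|\le2M_p/T$, and (7) follows.

To prove (8), let $iT=\Psi_{p+1}(v)$ with $v\in\Lambda_{p+1}$, and put $y=\Psi_p(v)$. By (3), $iT-y=\phi_p(y)-y$ is a convex combination of the excesses at the two ends of the cell containing $y$. Thus $|iT-y|\le M_p$ by (5). Let $jT$ be the end of this cell nearest to $y$, and put $x=y-jT$. Then

$$|x|\le\min(M_p,T),\qquad |i-j|\le2M_p/T,\qquad iT=C_j^p+j+\alpha x .$$

The last identity yields

$$e_i^{p+1}=C_i^{p+1}-iT+i=(C_i^{p+1}-C_j^p-x)+(1-\alpha)x+(i-j).$$

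Here $C_i^{p+1}-C_j^p$ counts, with the sign of $x$, the points $S_k$ between $\Psi_p^{-1}(jT)$ and $v$. That interval has length between $e^{-\eta_p}|x|$ and $e^{\eta_p}|x|$. By (i), the first term is at most $1.1(\eta_p+3\varepsilon)|x|+K$ in absolute value. By (9), the second is at most $1.1(\eta_p+3\varepsilon)|x|$. This proves (8). ∎

Put $p_2=p_1+\lceil\log_2n\rceil$ and $P=p_2+10K+1$, so that $P=O(\ln n)$.

**Lemma 7** *For $p_2\le p\le P$, we have $\eta_p\le1/10$ and $M_p\le3K$.*

**Proof.** For $1\le p\le p_1$, Lemma 6 gives $\eta_p+3\varepsilon\le7\varepsilon\,2^{p-1}\le10^{-3}$. Since $M_1\le n\le T^{p_1-1}$, (8) then gives

$$M_{p_1}\le n\Big(\frac2T\Big)^{p_1-1}+\frac{3\cdot10^{-3}\,T+K}{1-2/T}\le\frac T{200}.$$

As long as $\eta_p\le1/10$, (8) implies $M_{p+1}\le M_p/2+K$. Using (7), we obtain by induction, for $p_1\le p\le P$,

$$M_p\le2^{-(p-p_1)}\frac T{200}+2K\le\frac T4,\qquad \eta_p\le10^{-3}+\frac4T\sum_{p'=p_1}^{p-1}M_{p'}\le 10^{-3}+\frac8{200}+\frac{8KP}T\le\frac1{10}.$$

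For $p\ge p_2$, the first bound on $M_p$ is at most $3K$. ∎

**Lemma 8** *Every favorable index $i$ with $S_{it}\in\Lambda_P$ is settled at time $P$.*

**Proof.** Suppose not. By Proposition 1, $i$ is then unsettled at all times up to $P$. Let

$$J_p=[\Psi_p(S_{it}),\Psi_p(S_{it+1})],$$

let $\Delta_p$ be its length, and let $h_p\ge0$ be its distance to $iT$. Fix $p$ with $p_2\le p<P$.

Let $j$ be the index of the cell containing $\Psi_p(S_{it})$. By (5) and Lemma 7, the excesses at both ends of this cell are at most $3K<t/2$ in absolute value. Since $C_{j-1}^p<it\le C_j^p$, there are two possibilities: either $j=i$ and $e_i^p>0$, or $j=i+1$ and $e_i^p<0$. In both cases $C_j^p\ge it+1$, so the whole of $J_p$ lies in this cell, one end of which is $iT$. Writing $\alpha$ for its coefficient and $r=|e_i^p|$, we have

$$1\le r\le3K,\qquad |\alpha-1|\le6K/T .$$

On the preimage of this cell, $0.9\le\Psi_p'\le1/0.9$. The open interval between $J_p$ and $iT$ contains at most $r$ observations, so (i) gives $0.9(1-\varepsilon)h_p\le4K$. Hence

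$$h_p\le5K .$$

On the other hand, the images of the $r-1$ sample intervals next to $J_p$ lie between $J_p$ and $iT$. As $i$ is favorable,

$$h_p\ge0.9\cdot\tfrac23(r-1)=\tfrac35(r-1),\qquad \Delta_p\ge1.8 .$$

Take $iT$ as origin and orient the axis so that $J_p=[-h_p-\Delta_p,-h_p]$. By (3),

$$J_{p+1}=[\,r-\alpha(h_p+\Delta_p),\ r-\alpha h_p\,].$$

Since $i$ is still unsettled at time $p+1$, the origin is not interior to $J_{p+1}$. Therefore

$$h_{p+1}=\max\{\alpha h_p-r,\ r-\alpha(h_p+\Delta_p)\}.$$

For large $n$ we have $\alpha\ge0.9$ and $|\alpha-1|h_p\le30K^2/T\le1/2$. It follows that

$$\alpha h_p-r\le h_p-\tfrac12,\qquad r-\alpha(h_p+\Delta_p)\le1+\tfrac53h_p-0.9(h_p+1.8)\le h_p-\tfrac12 .$$

Thus $h_{p+1}\le h_p-1/2$ for $p_2\le p<P$. This gives $h_P\le5K-(10K+1)/2<0$, a contradiction. ∎

We can now finish the proof, applying Lemma 8 to each of the $R$ intervals $\Lambda_0$. Call $i$ *exceptional* if $S_{it}$ is within distance $Pc_0T$ of one of their $R+1$ endpoints. By (i), the exceptional indices form at most $R+1$ runs, of total length $O(P)$. Every favorable index outside these runs is settled at time $P$. By (ii), a run of unsettled, nonexceptional indices then has fewer than $K$ terms. Hence every block at time $P$ has length $O(\ln n)$. The same conclusion is trivial when $m\le\ln n$.

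Since $w\ge n^\gamma/(1+\ln n)$, Lemma 4 applies with $p_0=P$ to every block of length at least $2$. By (A), $g$ is at least a positive constant times $f$ almost everywhere. So (i) and (iii) give $\delta_k\ge c_2n^{-4}$ for some constant $c_2>0$. By (2), $\delta_k^P\ge T^{-P}\delta_k$, whence $\ln(1/\delta_k^P)=O(\ln^2n)$. Lemma 4 yields

$$\tau\le P+8\,(T+Lt)\,O(\ln n)\,O(\ln^2n)=O(t\ln^4n).$$

The last assertion of Theorem 2 follows from the Borel–Cantelli lemma. ∎

## 6 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Sum Lemma 1 over $k=1,\ldots,n-1$. A cell with $\alpha_j>1$ is counted $N_j-1=T\alpha_j-2$ times, and a cell with $\alpha_j<1$ at most $N_j+1=T\alpha_j$ times. Thus

$$\sum_{k=1}^{n-1}\ln\frac{\delta_k^{p+1}}{\delta_k^p}\ge T\sum_{j=1}^m\alpha_j\ln\alpha_j-2\sum_{j=1}^m\ln^+\alpha_j .$$

The numbers $\alpha_j/m$ form a probability vector, at $L_1$ distance $d_p/T$ from the uniform one. Pinsker's inequality gives $\sum_j\alpha_j\ln\alpha_j\ge md_p^2/(2T^2)$. Also,

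$$2\sum_j\ln^+\alpha_j\le2\sum_j(\alpha_j-1)^+=\frac{md_p}T .$$

Therefore

$$\sum_{k=1}^{n-1}\ln\frac{\delta_k^{p+1}}{\delta_k^p}\ge\frac m{2T}\big[(d_p-1)^2-1\big].$$

Summing over $p<P$ and using $\delta_k^P\le1$, we get

$$\frac1P\sum_{p=0}^{P-1}(d_p-1)^2\le1+\frac{2T}{mP}\sum_{k=1}^{n-1}\ln\frac1{\delta_k}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Proposition 2.** Put $\beta=1+1/T$, $s=T/(2T+1)$ and $\Delta=mT\delta$, with $\delta$ so small that $\Delta<s$. Note that $1-\beta s=s$. In the coordinate $Z_0$, place

- $t-1$ distinct points in $]0,T/2[$, and $t-1$ distinct points in $]3T/2,2T[$;
- $t$ distinct points in the interior of each cell after the second;
- two points at $T-s\pm\Delta/2$.

Only the last two points depend on $\delta$. We have $\delta_t=\delta$, and all indices $i\ge2$ are settled.

We claim that, as long as $\beta^p\Delta<2s$, the last two points lie at $T-(-1)^ps\pm\beta^p\Delta/2$ at time $p$, and $e_1^p=(-1)^p$. This follows by induction from (3). Indeed, for $0\le x\le T$, we have $\phi_p(T-x)=T+1-\beta x$ when $e_1^p=1$, and $\phi_p(T+x)=T-1+\beta x$ when $e_1^p=-1$. For the other points of the first two cells, the distance to $0$, respectively to $2T$, is multiplied alternately by $1+1/T$ and $1-1/T$, in one order or the other. It stays below $\beta T/2<T$, so these points do not change cells.

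Consequently $\beta^\tau\Delta\ge2s$. Since $\ln\beta\le1/T$,

$$\tau\ge T\ln\frac{2s}\Delta=T\ln\frac2{m(2T+1)\delta}. \qquad ∎$$
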